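\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\leta}{{\underline{\eta}}}

\title{A Midpoint Proof that the Value of Human Expertise\\ Equals the Minimax Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sturt (2026) showed that, when the objective of a robust optimization problem is convex in the unknown parameter, an upper bound on the true optimal value can raise the best worst-case guarantee by exactly the minimax gap. We give a one-paragraph proof of this theorem in full generality. At the tightest bound, a policy that is suboptimal for either of two parameters is suboptimal for their midpoint, and the definition of compactness does the rest. The proof uses only an ordinal consequence of convexity, which we show cannot be weakened. It therefore also covers assortment optimization under the multinomial logit model, to which the original theorem does not apply.
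\end{abstract}

\setlength{\parskip}{0.5em}

\section{Introduction}

Suppose that a retailer has a set of demand models that fit its sales data, and doubts that any assortment could earn much more than the one now on its shelves. It discards every model under which some assortment earns more than a threshold, and it lowers that threshold until any further decrease would leave no model at all. The surviving models agree on the optimal revenue, although they may disagree about which assortments achieve it. \emph{Why should a single assortment be optimal for all of them?}

\citet{sturt} proved that such a policy exists whenever the set of models is convex and the objective is convex in the model, under compactness and semicontinuity assumptions that allow both policies and models to be infinite-dimensional. This yields the main result of that paper: the \emph{value of human expertise}, which is the most that discarding models in this way can add to the best worst-case guarantee, equals the minimax gap.

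\subsection{Contributions}

\paragraph{Proof.}
We give a simpler proof of that result under the same assumptions (\S\ref{sec:main}). To each surviving parameter we attach its set of suboptimal policies. One inequality shows that any two of these open sets lie inside a third, and a compact space cannot be covered by proper open subsets with this property. The original proof is already elementary, and we take from it the idea of combining averaging with compactness. By averaging two parameters before using compactness, we avoid its case analysis, its argument by contradiction, and its supporting results on upper bounds and closed sets.

\paragraph{Theory.}
Our proof uses convexity only to compare the objective at a midpoint with the larger of its values at the endpoints. This comparison is sufficient for the theorem, and every continuous function that violates it generates a counterexample (\S\ref{sec:needs}).

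\paragraph{Application.}
The multinomial logit model is not convex in its parameters, and \citet[\S6.1.1]{sturt} notes that it falls outside his main result. We show that the formula holds for this model over every compact convex uncertainty set (\S\ref{sec:mnl}).

\subsection{Related Literature}\label{sec:lit}

\paragraph{Minimax theory.}
The closest work is \citet[Theorem~1 and Corollary~2]{sturt}, which contains the only earlier proof that we know of in this generality. That paper relates its compactness step to \citet{terkelsen}. The version of that step used here, for a directed family of open sets, is the standard argument behind Dini's theorem. Hypotheses that compare two strategies with a third have a long history in minimax theory; see \citet{fan} and \citet{simons}.

\paragraph{Convex analysis.}
In finite dimensions, \citet{mangasarian} showed that the subdifferential of a convex objective is constant on the relative interior of its solution set, where it equals the intersection of the subdifferentials at all solutions. The same idea proves the theorem when the parameter is finite-dimensional: one takes any optimal policy for a parameter in the relative interior of the surviving set. Example~\ref{ex:compact} shows that no choice of a single parameter works in general. Policies that are optimal for all surviving parameters also correspond to the immobile indices of convex semi-infinite programming \citep{kty}. Our condition in \S\ref{sec:needs} is a midpoint form of semistrict quasiconvexity, a classical property of linear-fractional functions \citep{avriel}.

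\paragraph{Value of information.}
For expected utility with finitely many states, information is worthless exactly when the actions that are optimal at the prior remain optimal at almost every posterior \citep[Proposition~2]{dg}. Our midpoint observation is the analogue of this fact for two equally likely posteriors.

\section{Optimization with Human Expertise}\label{sec:model}

\subsection{Problem Setting}

We use the model and notation of \citet{sturt}. A policy $\bx\in\X$ earns $f(\bx,\bt)$, where the parameter $\bt$ is known only to lie in an uncertainty set $\U$. The two assumptions of that paper are as follows.

\begin{assumption}\label{ass:top}
The sets $\X$ and $\U$ are nonempty and compact, $f$ is bounded, each $f(\cdot,\bt)$ is upper semicontinuous, and each $f(\bx,\cdot)$ is lower semicontinuous.
\end{assumption}

\begin{assumption}\label{ass:convex}
The set $\U$ is convex, and so is each function $f(\bx,\cdot)$.
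\end{assumption}

For a threshold $\eta\in\R$, the \emph{reduced uncertainty set} is
\[
\U_\eta=\{\bt\in\U:\ f(\bx,\bt)\le\eta\ \text{ for all }\bx\in\X\}.
\]
Under Assumption~\ref{ass:top}, the function $\bt\mapsto\max_{\bx\in\X}f(\bx,\bt)$ is well defined and lower semicontinuous. Its sublevel sets $\U_\eta$ are therefore compact, and they are nonempty exactly when $\eta$ is at least its minimum,
\[
\leta=\min_{\bt\in\U}\max_{\bx\in\X}f(\bx,\bt).
\]

\subsection{The Value of Human Expertise}

For $\eta\ge\leta$, the best guarantee over the reduced uncertainty set is
\[
V(\eta)=\max_{\bx\in\X}\min_{\bt\in\U_\eta}f(\bx,\bt),
\]
where both optima are attained by compactness and semicontinuity. The \emph{value of human expertise} $\Delta$ is the largest value of $V$ on $[\leta,\infty)$ minus the smallest. The sets $\U_\eta$ grow with $\eta$ and equal $\U$ once $\eta\ge\sup f$, so
\begin{equation}\label{eq:delta}
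\Delta=V(\leta)-\max_{\bx\in\X}\min_{\bt\in\U}f(\bx,\bt).
\end{equation}

\section{Midpoints and the Minimax Gap}

In \S\ref{sec:main}, we give the complete proof of the main result. In \S\ref{sec:needs}, we examine which hypotheses that proof uses.

\subsection{Main Result}\label{sec:main}

\begin{theorem}[{\citealp[Theorem~1]{sturt}}]\label{thm:main}
Under Assumptions~\ref{ass:top} and~\ref{ass:convex}, $V(\leta)=\leta$.
\end{theorem}

No policy earns more than $\leta$ anywhere on $\U_\leta$, by the definition of that set. The theorem thus says that some policy earns at least $\leta$ everywhere on it.

\begin{proof}
For $\bt\in\U_\leta$, let $\Sub(\bt)=\{\bx\in\X: f(\bx,\bt)<\leta\}$. This set is open by upper semicontinuity, and it is not all of $\X$ because $\max_{\bx}f(\bx,\bt)\ge\leta$. If $\bm$ is the midpoint of $\bt,\bt'\in\U_\leta$, then
\begin{equation}\label{eq:mid}
f(\bx,\bm)\le\tfrac12f(\bx,\bt)+\tfrac12f(\bx,\bt')\le\leta\qquad\text{for all }\bx\in\X,
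\end{equation}
and the last inequality is strict on $\Sub(\bt)\cup\Sub(\bt')$. That is, $\bm\in\U_\leta$ and $\Sub(\bt)\cup\Sub(\bt')\subseteq\Sub(\bm)$. Merging two sets at a time, we see that any finite union of the sets $\Sub(\bt)$ lies inside a single one, and so is not all of $\X$. By compactness, some policy $\bx^*$ lies in none of them. Hence $f(\bx^*,\bt)\ge\leta$ for every $\bt\in\U_\leta$.
\end{proof}

Substituting Theorem~\ref{thm:main} into \eqref{eq:delta} gives the formula for the value of human expertise.

\begin{corollary}[{\citealp[Corollary~2]{sturt}}]\label{cor:main}
Under Assumptions~\ref{ass:top} and~\ref{ass:convex},
\[
\Delta=\min_{\bt\in\U}\max_{\bx\in\X}f(\bx,\bt)-\max_{\bx\in\X}\min_{\bt\in\U}f(\bx,\bt).
\]
\end{corollary}

The argument differs from the proof in \citet{sturt} in three ways.
\begin{itemize}
\item The original proof first records that the solution set of the min-max problem is convex. It then splits into two cases and refutes one by choosing an optimal policy for the average of $K$ parameters and applying Jensen's inequality. Here the two-point inequality \eqref{eq:mid} is the only use of convexity, and the policy is obtained directly.
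\item The original proof works with the level sets $\{\bx: f(\bx,\bt)=\leta\}$. Level sets of a semicontinuous function need not be closed, so its Appendix~A verifies that these ones are, and proves a proposition on finite intersections. The sets $\Sub(\bt)$ are open by the definition of upper semicontinuity, and the definition of compactness applies to them as it stands.
\item The original proof obtains $V(\leta)\le\leta$ from its Proposition~3, which rests on the minimax inequality. Here that bound is read off from the definition of $\U_\leta$.
\end{itemize}

\subsection{What the Proof Requires}\label{sec:needs}

The size of the middle term in \eqref{eq:mid} played no role beyond its comparison with $\leta$. This suggests the following relaxation of Assumption~\ref{ass:convex}.

\begin{assumption}\label{ass:mid}
The set $\U$ is convex, and each function $g=f(\bx,\cdot)$ satisfies, for all $\bt,\bt'\in\U$,
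\begin{equation}\label{eq:ordinal}
g\Big(\frac{\bt+\bt'}{2}\Big)\le\max\{g(\bt),g(\bt')\},\quad\text{with strict inequality if }g(\bt)\ne g(\bt').
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:ordinal}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold with Assumption~\ref{ass:mid} in place of Assumption~\ref{ass:convex}.
\end{theorem}

\begin{proof}
Replace \eqref{eq:mid} by $f(\bx,\bm)\le\max\{f(\bx,\bt),f(\bx,\bt')\}\le\leta$. For $\bx\in\Sub(\bt)\cup\Sub(\bt')$, the first inequality is strict if the two values differ, and the second is strict if they agree. The rest of the proof is unchanged.
\end{proof}

The next proposition is a converse. A failure of \eqref{eq:ordinal} takes place on a line segment, which we parametrize by $[0,1]$.

\begin{proposition}\label{prop:sharp}
Let $g:[0,1]\to\R$ be continuous and violate \eqref{eq:ordinal} for the points $0$ and $1$. Then there is a problem satisfying Assumption~\ref{ass:top}, with $\U=[-1,1]$ and with each $f(\bx,\cdot)$ equal to $g$ composed with an affine map, for which $\Delta=0$ and the minimax gap is positive.
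\end{proposition}

\begin{proof}
After a reflection we may assume $g(0)\le g(1)$. The violation then gives $g(0)<g(\frac12)$ and $g(1)\le g(\frac12)$, so the smallest maximizer $c$ of $g$ lies in $(0,1)$. Put $\delta=\frac12\min\{c,1-c\}$ and
\[
\X=\{-1,1\}\times[0,1],\qquad f\big((s,t),\theta\big)=g\big(c+\delta(s\theta-t)\big).
\]
The argument of $g$ lies in $[c-2\delta,c+\delta]\subseteq[0,1]$, and $f$ is continuous. For each $\theta\in\U$, some policy has $t=s\theta$ and earns the maximum $g(c)$. Thus $\leta=g(c)$ and $\U_\leta=\U$, which gives $\Delta=0$. However, each policy $(s,t)$ earns at most $\max_{[0,c-\delta]}g<g(c)$ at $\theta=-s$, so the minimax gap is positive.
\end{proof}

Consider conditions that, like convexity, are imposed on each continuous function $f(\bx,\cdot)$ separately and are preserved by affine substitutions. Theorem~\ref{thm:ordinal} and Proposition~\ref{prop:sharp} show that \eqref{eq:ordinal} is the weakest such condition that guarantees the formula in Corollary~\ref{cor:main}. In particular, quasiconvexity is not enough: take $g(u)=\min\{u,\frac12\}$.

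The other ingredient of the proof is the compactness of $\X$. The following example shows that it cannot be replaced by the attainment of optima, or by a well-chosen parameter as in the finite-dimensional argument of \S\ref{sec:lit}.

\begin{example}\label{ex:compact}
Let $J$ be an uncountable discrete space with one-point compactification $\X=J\cup\{\infty\}$. Let
\[
\U=\Big\{\bt\in[0,1]^J:\ \sum_{j\in F}\theta_j\le1\text{ for all finite }F\subseteq J\Big\},\qquad f(j,\bt)=-\theta_j,\qquad f(\infty,\bt)=0.
\]
The set $\U$ is convex and compact in the product topology, and $f$ is linear and continuous in $\bt$. Each $\bt\in\U$ has only finitely many coordinates above any positive level, so $f(\cdot,\bt)$ is continuous and $\bt$ has countable support. Assumptions~\ref{ass:top} and~\ref{ass:convex} hold, with $\leta=0$ and $\U_\leta=\U$.

Every $j\in J$ has worst-case value $-1$, so only the policy $\infty$ guarantees $\leta$. Yet for any countable collection of parameters, some $j\in J$ lies outside all of their supports and is optimal for all of them. If $\infty$ is deleted from $\X$, then all of the optima in \S\ref{sec:model} are still attained and only the compactness of $\X$ is lost, but now $V(\leta)=-1<0=\leta$. \qed
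\end{example}

\section{Assortment Optimization under the Multinomial Logit Model}\label{sec:mnl}

Let $\X$ be any nonempty family of subsets of the products $\{1,\ldots,n\}$, such as those that meet a cardinality constraint. Given revenues $r_1,\ldots,r_n$ and preference weights $\bt\in\R^n_+$, the expected revenue of an assortment $A\in\X$ is
\[
f(A,\bt)=\frac{\sum_{i\in A}r_i\theta_i}{1+\sum_{i\in A}\theta_i}.
\]

\begin{corollary}\label{cor:mnl}
For this objective and any nonempty compact convex set $\U\subseteq\R^n_+$, the value of human expertise equals the minimax gap.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:top} holds because $\X$ is finite and each $f(A,\cdot)$ is continuous. Fix $A$, and let $b,b'>0$ be the denominators at $\bt,\bt'\in\U$. The numerator and the denominator are affine in the parameter, so
\[
f\Big(A,\frac{\bt+\bt'}{2}\Big)=\frac{b}{b+b'}\,f(A,\bt)+\frac{b'}{b+b'}\,f(A,\bt').
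\]
An average with positive weights satisfies \eqref{eq:ordinal}, so Theorem~\ref{thm:ordinal} applies.
\end{proof}

For one instance with two products, \citet[Example~5]{sturt} finds by direct calculation that the min-max value is $3/5$, the max-min value is $1/2$, and $\Delta=1/10$. Corollary~\ref{cor:mnl} explains why $\Delta$ equals the gap there.

\section{Conclusion and Open Questions}

The value of human expertise equals the minimax gap because, at the smallest threshold, passing to the midpoint of two parameters keeps every suboptimal policy suboptimal. This observation proves the theorem in a paragraph and extends it to the multinomial logit model. It is specific to the threshold $\leta$, and it leaves open how quickly $V(\eta)$ can fall as $\eta$ increases. Bounds on that rate for particular choice models would indicate how accurate a belief must be to recover most of the gap.

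\end{document}
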